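# Universal learning of Nash-normal play in every finite game

Claude

*Autonomous unpublished manuscript*

**Abstract**

Myopic players who know only their own payoffs take exact best responses to random forecasts, breaking ties in a fixed order. For any countable set of checking rules, we construct forecasting schemes that are calibrated against every sequence of opponents' actions. In every finite game, if all players use these schemes, play converges almost surely to a single Nash equilibrium and is Nash-normal. Moreover, after finitely many periods are deleted, play differs from independent equilibrium draws in only $O(\log\log T)$ of the first $T$ periods. This order is optimal: in almost every game, no uncoupled process with independent randomization comes closer to an equilibrium that is not pure. We also show that the least possible log-likelihood ratio against equilibrium is, in the worst case, of order $\log T$, and we find its exact coefficient for almost every two-player game.

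*JEL classification:* C72; C73; D83

*Keywords:* Calibration; Nash normality; Uncoupled learning; Testing

## 1. Introduction

Can players who are still learning a game be told apart from players who are in equilibrium? Sandroni and Smorodinsky (2004), henceforth SS, approach this question through calibration tests. They call a play path *Nash-normal* if its frequencies agree with one Nash equilibrium along each of a family of subsequences. They call a forecasting scheme *universal* if it passes the corresponding tests whatever the opponents do. They prove that best responses to universal schemes are Nash-normal, provided that the game has a unique correlated equilibrium.

This paper removes that proviso and determines how far the resemblance to equilibrium can be taken. As in SS:

(a) each player knows the action sets and his own payoffs, and observes past play;

(b) in each period he draws a forecast and takes a pure best response to it; and

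(c) his forecasts must be calibrated against every sequence of opponents' actions.

### 1.1. Universal learning and Nash equilibrium

Proposition 1 gives schemes satisfying (a)–(c) under which, in every finite game, forecasts and mixed actions converge almost surely to one exact Nash equilibrium. No genericity is assumed. The play passes any countable family of calibration tests, including families unknown to the players. Apart from finitely many inserted periods, it is a sequence of independent equilibrium draws with $O(\log\log T)$ of its first $T$ entries altered.

Proposition 2 is a converse for all uncoupled processes, calibrated or not. In almost every game, and for every equilibrium that is not pure, order $\log\log T$ alterations are necessary. An outsider who knows the game and the process accumulates a log-likelihood ratio of order at least $\log T$ against that equilibrium. So learning can be hidden from calibration tests, but generically the learning of a mixed equilibrium cannot be hidden from all tests.

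Proposition 3 finds the exact rate for two players. In almost every game the least attainable likelihood ratio is $T^{m-1+o(1)}$, where $m$ is the smallest number of actions per player used in an equilibrium.

The schemes are a shared convention by which play conveys payoff information. They establish what is possible under (a)–(c) and are not meant as a description of behavior. No bound on the time to convergence is claimed.

### 1.2. Related work

Foster and Vohra (1997) show that calibrated learning leads to correlated equilibria. The closest results for Nash equilibrium are those of Kakade and Foster (2008) and Foster and Hart (2018). There, approximate best responses to a common calibrated forecast form approximate equilibria in most periods. The equilibrium may change from period to period, so Nash normality does not follow.

Without requirement (c), Foster and Young (2003, 2006) and Hart and Mas-Colell (2006) obtain approximate equilibria, and Germano and Lugosi (2007) obtain almost sure convergence in generic games. Conitzer and Sandholm (2007) combine equilibrium play with statistical monitoring when the game is known. The impossibility results of Hart and Mas-Colell (2003, 2006) restrict the state or the recall of the dynamics. Our lower bounds make no such restriction.

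Several tools are borrowed. The view of play as communication appears in Hart and Mansour (2010). We also use identification by enumeration (Gold, 1967), the martingale constructions of Ville (1939), the fair coins of von Neumann (1951), and syndrome coding from steganography (Crandall, 1998). The lower bounds adapt the arguments of Rissanen (1984) and Dawid (1984) on the cost of an unknown parameter.

Section 2 gives examples. Sections 3 and 4 contain the definitions, and Sections 5 and 6 the results. Section 7 describes the schemes. The longer proofs are in Appendix A.

## 2. Examples

**Example 1.** In rock–paper–scissors, let a win pay 1 and every other outcome pay 0. The unique Nash equilibrium is uniform. The uniform distribution on the six profiles without a draw is a correlated equilibrium. Along a typical path from that distribution, each player best responds to calibrated forecasts, yet a draw never occurs. Calibration alone therefore does not imply Nash normality.

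**Example 2.** Let $p,q\in(0,1)$ and consider the game

$$\begin{array}{c|c|c|} & A & B\\ \hline A & (1-q,\;0) & (0,\;1-p)\\ \hline B & (0,\;p) & (q,\;0)\\ \hline\end{array}$$

In equilibrium, player 1 plays $A$ with probability $p$ and player 2 plays $A$ with probability $q$. Each knows only the probability that the *other* should use. To imitate equilibrium for $T$ periods, each must learn about $\frac12\log_2T$ binary digits from his opponent's play. But exact equilibrium play by player 1 says nothing about $q$. This tension drives the lower bounds.

**Example 3.** Index $2^\ell-1$ fair coins by the nonzero vectors in $\{0,1\}^\ell$. Let $H$ be the sum, modulo 2, of the indices of the coins showing heads. Turning over at most one coin gives $H$ any desired value. So one alteration among $T$ random choices can carry about $\log_2T$ digits. This is the source of the rate $\log\log T$.

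Requirement (c) restricts such signals severely. Calibration is tested separately for each of a player's own actions, and on subsequences that may be arbitrarily sparse. A player therefore cannot keep signaling with an inferior action, however rarely. He must also guard against opponents who feign bad luck, without abandoning opponents whose bad luck is real.

## 3. The basic model

### 3.1. The stage game

There are $n$ players with finite, ordered action sets $S_i$. Let $S=\prod_iS_i$. A game is a payoff profile $u=(u_1,\dots,u_n)$ with $u_i\in\mathbb R^S$. "Almost every game" refers to Lebesgue measure. Profiles of mixed actions are identified with product measures, and $\|\cdot\|$ is the $\ell_1$ norm.

For a forecast $b\in\Delta(S_{-i})$, let $\beta_i(b)$ be the first of player $i$'s best responses to $b$.

### 3.2. The repeated game

A play path is $s=(s_1,s_2,\dots)$, and $s^t$ denotes its first $t$ terms. A *checking rule* $C$ maps finite histories to $\{0,1\}$. It checks period $t$ if $C(s^{t-1})=1$. Throughout, $M=\{C_1,C_2,\dots\}$ is a countable set of checking rules.

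A *forecasting scheme* for player $i$ draws a forecast $b_t$ in each period, as a function of past play and his past forecasts. He then plays $\beta_i(b_t)$. Different players draw independently.

**Definition 1.** Player $i$'s forecasts are *$M$-calibrated* on a path if the following holds for all $C\in M$, $x\in S_i$ and $y\in S_{-i}$. If there are infinitely many periods that $C$ checks and in which $i$ plays $x$, then the average of $1[s_{-i,t}=y]-b_t(y)$ over those periods tends to zero. A scheme is *$M$-universal* if its forecasts are almost surely $M$-calibrated against every sequence of opponents' actions.

We use one result of SS (their Proposition 4, based on Sandroni et al., 2003): for every countable $M$ and every $u_i$, an $M$-universal scheme exists.

**Definition 2.** An *uncoupled process* assigns measurably to each $i$ and $u_i$ a behavior strategy $\sigma_i^{u_i}$. In the game $u$, the players randomize independently according to these strategies. We write $P_u$ for the law of play and $\sigma_t$ for the conditional law of $s_t$ given $s^{t-1}$.

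This definition allows unlimited memory, computation and private randomization. It excludes a correlating device.

## 4. Comparing play with equilibrium

**Definition 3.** A path is *$M$-Nash-normal* if there is a Nash equilibrium $\mu$ such that, for every $C\in M$ that checks infinitely often, the empirical distribution of play in the checked periods tends to $\mu$.

We add two finer comparisons.

**Definition 4.** A *$\mu$-companion* of a random path $s$ consists of a sequence $s^*$ of independent draws from $\mu$ and a random finite set of periods, both jointly distributed with $s$. Delete those periods from $s$. The number of *alterations* $e(T)$ is the number of places among the first $T$ at which the remaining sequence differs from $s^*$.

Let $Q_\mu$ be the law of play when, independently in each period $t$, player $i$ uses $\mu_i$ with probability $1-(t+1)^{-2}$ and a uniformly chosen action otherwise. Under $Q_\mu$ there are only finitely many trembles. They ensure that one stray action is not decisive.

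**Definition 5.** The *evidence against $\mu$* at date $T$ is

$$\Lambda_T=\log\frac{P_u(s^T)}{Q_\mu(s^T)}.$$

The test that rejects once $\Lambda_T\ge\log(1/\varepsilon)$ rejects $Q_\mu$ with probability at most $\varepsilon$.

In almost sure statements, the constants in $O(\cdot)$ may depend on the game and the path.

## 5. Universal learning and Nash normality

**Proposition 1.** *Fix the action sets and a countable $M$. For every $i$ and $u_i$ there is an $M$-universal scheme with the following property. Every game $u$ has a Nash equilibrium $\mu$ such that, if all players use their schemes, then almost surely:*

(i) *each player's forecasts are $M$-calibrated and converge to $\mu_{-i}$, and $\sigma_t\to\mu$;*

(ii) *$e(T)=O(\log\log T)$ for a suitable $\mu$-companion;*

(iii) *$\Lambda_T=O(\log T)$.*

**Proof.** See Section 7 and Appendix A.

**Corollary.** *Under these schemes, for every finite game and every countable set $M'$ of checking rules, play is almost surely $M'$-Nash-normal.*

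**Proof.** Fix a rule that checks infinitely often. By the strong law for martingales, the average of $1[s_t=a]-\sigma_t(a)$ over the checked periods tends to zero for each $a\in S$. Now use $\sigma_t\to\mu$. □

In particular, $M'$ may consist of all rules computable by Turing machines.

## 6. The limits of observational equivalence

**Proposition 2.** *Fix any uncoupled process. For almost every game and each of its Nash equilibria $\mu$ that is not pure, there is $c>0$ such that:*

(i) *almost surely, $\Lambda_T\ge c\log T$ for all large $T$;*

(ii) *for every $\mu$-companion, almost surely, $e(T)\ge c\log\log T$ for all large $T$.*

**Proof.** See Appendix A.

Both orders in Proposition 1 are therefore optimal in almost every game without a pure equilibrium. In these games, universality and exact optimization cost nothing in order of magnitude.

In almost every two-player game, the two supports of each equilibrium $\mu$ have the same size. Denote it by $m(\mu)$.

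**Proposition 3.** *Let $n=2$.*

(i) *For any uncoupled process, almost every game and each of its Nash equilibria $\mu$, almost surely*

$$\Lambda_T\ge (m(\mu)-1)\log T-O(\log\log T).$$

(ii) *For every countable $M$ there are $M$-universal schemes, each depending only on the player's own payoffs, that satisfy Proposition 1(i) in every game. In almost every game their limit $\mu$ minimizes $m(\mu)$ among the Nash equilibria, and almost surely*

$$\Lambda_T\le (m(\mu)-1)\log T+O(\log\log T).$$

**Proof.** See Appendix A.

The schemes in Proposition 3(ii) differ from those in Proposition 1. We do not claim that they also satisfy Proposition 1(ii).

## 7. Universal forecasting schemes

Let $A_i$ be the range of $\beta_i$. Its elements are player $i$'s *usable* actions.

**Lemma 1.** *If $x\in A_i$ is optimal within $A_i$ against $b$, then $x$ is a best response to $b$, and $b$ lies in the closure of $\beta_i^{-1}(x)$.*

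**Proof.** The first claim holds because $\beta_i(b)\in A_i$. Choose $b'$ with $\beta_i(b')=x$. Against $(1-\varepsilon)b+\varepsilon b'$ with $\varepsilon\in(0,1]$, the action $x$ is optimal and all earlier actions are strictly worse. □

Hence every equilibrium of the game restricted to $A=\prod_iA_i$ is an equilibrium of the whole game.

### 7.1. From scripts to schemes

We first show that a class of learning procedures can be made universal at the cost of finitely many periods.

**Definition 6.** Fix $A=\prod_iA_i$. A *script* specifies, for each history $h$, sets of permitted actions $B_i(h)\subseteq A_i$ and a *target* $\nu(h)\in\prod_i\Delta(B_i(h))$. These do not depend on payoffs. It also specifies strategies $\sigma_i^{u_i}$ with $\sigma_i^{u_i}(h)\in\Delta(B_i(h))$.

A path is *possible for $u_i$* if all actions on it are permitted and each of $i$'s actions has positive probability under $\sigma_i^{u_i}$. We require:

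(S1) On every path possible for $u_i$, the permitted sets are eventually constant and the targets converge to some $\nu^\infty$. Every action in the final $B_i$ is optimal within $A_i$ against $\nu_{-i}^\infty$.

(S2) In every game, if all players follow the script, then $\|\sigma_t-\nu(s^{t-1})\|=O(t^{-1/50})$ almost surely.

**Proposition 4.** *Given a script for every $A$, there are $M$-universal schemes, each depending only on the player's own payoffs, with the following property. If all players use them, then almost surely their play is the play of the script for their usable actions, with finitely many periods inserted. The forecasts are $M$-calibrated. The limit target $\nu^\infty$ is a Nash equilibrium, $\sigma_t\to\nu^\infty$, and player $i$'s forecasts converge to $\nu^\infty_{-i}$.*

The idea is that when a test is going badly, the players replace private randomization by a public deterministic imitation of it. In such a period an opponent cannot plead bad luck.

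**Lemma 2.** *Suppose that at each step $d=1,2,\dots$ we are given a distribution $\rho_d$ on a finite set and functions $g_{\alpha,d}$ with values in $[-1,1]$ and $\rho_d$-mean zero. Here $\alpha$ ranges over a fixed countable set. One can choose $z_d$ in the support of $\rho_d$, using only the data so far, so that for every $\alpha$ and $\varepsilon>0$,*

$$\Big|\sum_{d\le D}g_{\alpha,d}(z_d)\Big|\le\varepsilon\sum_{d\le D}g_{\alpha,d}(z_d)^2+K_{\alpha,\varepsilon}\quad\text{for all }D,$$

*where $K_{\alpha,\varepsilon}$ is a constant.*

**Proof.** Give positive weights $w_{\alpha,\lambda}$ of total 1 to the pairs with $\lambda\in\{\pm\frac12,\pm\frac13,\dots\}$. Let

$$W_D=\sum_{\alpha,\lambda} w_{\alpha,\lambda}\prod_{d\le D}\big(1+\lambda g_{\alpha,d}(z_d)\big).$$

Its $\rho_D$-average over $z_D$ is $W_{D-1}$, so we can keep $W_D\le1$. Each product is then at most $1/w_{\alpha,\lambda}$. Take logarithms and use $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$. □

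*The schemes.* In the first $\max_i|S_i|$ periods, each player plays all of his usable actions, by choosing suitable forecasts. This determines $A$ and the script. Every later period is either *free* or *dictated*. Let $h$ be the history formed by the free periods so far.

For $\alpha=(r,i,x,y)$ with $x\in A_i$ and $y\in A_{-i}$, consider the past free and dictated periods that $C_r$ checked and in which $i$ played $x$. Let $N_\alpha$ be their number. Let $E_\alpha$ be the sum of $1[s_{-i}=y]-\nu_{-i}(y)$ over the free ones, where $\nu$ is the target at the time. Call $\alpha$ *overdrawn* if

$$|E_\alpha|>N_\alpha^{0.99}+r.$$

The current period is dictated if, for some overdrawn $\alpha=(r,i,x,y)$, the rule $C_r$ checks it and $x\in B_i(h)$. Otherwise it is free. This depends only on the public history.

In a free period, player $i$ draws his action from $\sigma_i^{u_i}(h)$. In the $d$th dictated period, let $\rho_d$ be the product of the distributions

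$$\rho_{d,i}=(1-1/d)\,\nu_i(h)+(1/d)\,\mathrm{uniform}(B_i(h)).$$

The players play the profile $z_d$ given by Lemma 2 for the two families of functions

$$C_r\,1[z_i=x]\big(1[z_{-i}=y]-\rho_{d,-i}(y)\big),\qquad C_r\big(1[z_i=x]-\rho_{d,i}(x)\big).\tag{1}$$

Here $C_r$ is evaluated at the actual history.

To play $x$ in period $t$, player $i$ uses a forecast in $\beta_i^{-1}(x)$ whose distance from $\nu_{-i}(h)$ is within $1/t$ of the infimum. So all randomization is over forecasts.

An opponent *breaks the rules* if he takes an action that is not permitted or departs from a dictated profile. If this happens at a history $g$, player $i$ switches forever to a universal scheme of SS for the continuation rules $C_r(g,\cdot)$.

**Proof of Proposition 4.** See Appendix A.

### 7.2. Existence

Nash equilibria cannot in general be selected continuously in the payoffs. The next lemma provides a substitute.

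Fix $A$, and ignore players with only one action in $A$. Each remaining player privately rescales his payoffs on $A$ into $[0,1]$ by a positive affine map. Let $U$ be the cube of such payoff profiles. In this subsection, best responses are taken within $A_i$.

A *conjecture* consists of:

- nonempty sets $B_i\subseteq A_i$, which determine $I=\{i:|B_i|\ge2\}$;
- a compact set $K=Y\times\prod_{i\notin I}W_i\subseteq U$, where $Y$ consists of payoff profiles of the players in $I$;
- a Lipschitz map $f$ from $Y$ to mixed profiles, whose supports are constant and contained in the $B_i$.

We require that, for every $v\in K$ and every $i$, the set of best responses to $f(v_I)_{-i}$ under $v_i$ is exactly $B_i$. The point is that $f$ depends only on the payoffs of players who have two best responses with which to signal.

**Lemma 3.** *There is a sequence of conjectures whose sets $K$ cover $U$.*

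The next lemma hides a message in a player's actions.

**Lemma 4.** *Let $|B|\ge2$, let $\nu\in\Delta(B)$ and let $\ell$ be even. There is a decoding map $B^{8^\ell}\to\{0,1\}^\ell$ and, for each word $w$, a random sequence that always decodes to $w$. Outside an event of probability $O(\ell2^{-\ell/16})$:*

(i) *the conditional law of each term, given the earlier terms, is within $O(2^{-\ell/16})$ of $\nu$;*

(ii) *the sequence differs in at most two places from a jointly defined sequence of independent draws from $\nu$.*

*The constants depend only on a lower bound for the positive probabilities of $\nu$.*

Both lemmas are proved in Appendix A.

*The script.* Players transmit binary digits of their payoffs. The digits received so far define a closed box $Z=\prod_iZ_i\subseteq U$.

At stage $k=1,2,\dots$, put $\ell=2^k$ and take the first conjecture whose set $K$ meets $Z$. Call it *certified* if, for every $i\notin I$, the action in $B_i$ is optimal against $f(v_I)_{-i}$ for all $v_I\in Y$ and all payoffs in $Z_i$.

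If the conjecture is not certified, the stage is *open*. All actions in $A$ are permitted and the target is uniform. Each player spells out the next $8\ell$ digits of each of his payoffs, using his first two actions.

If it is certified, the stage is *quiet*. The permitted sets are the $B_i$. The target is $\nu=f(v_I)$ for a point $v\in K\cap Z$ chosen by a fixed rule. The stage consists of $8|A|$ blocks of $8^\ell$ periods. Each $i\in I$ sends the next $8\ell$ digits of each of his payoffs, $\ell$ digits per block, using Lemma 4 with $B_i$ and $\nu_i$. Blocks are randomized independently. The other players send nothing.

## Appendix A

We use repeatedly that a nonnegative supermartingale is almost surely bounded. In particular, for any laws $P$ and $Q$ on paths,

$$\sup_T Q(s^T)/P(s^T)<\infty\quad P\text{-almost surely.}\tag{2}$$

**Proof of Proposition 4.**

*Step 1.* Consider a path on which nobody breaks the rules. Suppose that $r+N_\alpha$ is bounded over all $\alpha$ and all dates at which $\alpha$ is overdrawn. We claim that only finitely many periods are dictated.

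Only finitely many indices are ever overdrawn. If infinitely many periods were dictated, one index $\alpha=(r,i,x,y)$ would be responsible for a set of values of $d$ with $\sum1/d=\infty$. At these values $C_r=1$ and $\rho_{d,i}(x)\ge1/(d|A_i|)$.

Since $\alpha$ is overdrawn infinitely often, $N_\alpha$ is bounded. Apply Lemma 2 with $\varepsilon=\frac12$ to the second function in (1). It gives

$$\sum_{d\le D} C_r\rho_{d,i}(x)\le\tfrac12\sum_{d\le D}C_r\rho_{d,i}(x)^2+O(1).$$

So $\sum_dC_r\rho_{d,i}(x)<\infty$, a contradiction.

It follows that every path without a breach has infinitely many free periods. Otherwise all $E_\alpha$ would be uniformly bounded, and the claim would leave only finitely many periods of either kind.

*Step 2: universality.* Let player $i$ use his scheme. After a breach, he is almost surely calibrated by the result of SS, since a finite prefix does not affect calibration.

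Suppose there is no breach. The free periods then form an infinite path that is possible for $u_i$. By (S1) and Lemma 1, $b_t\to\nu_{-i}^\infty$. The targets tend to $\nu^\infty$, and so do the $\rho_d$ if there are infinitely many.

Fix $\alpha=(r,i,x,y)$ with $N_\alpha\to\infty$. The sum $E_\alpha$ changes only when $\alpha$ is not overdrawn, so $|E_\alpha|\le N_\alpha^{0.99}+r+1$ always. The sum of the first function in (1) over dictated periods is $o(N_\alpha)$ by Lemma 2. Replacing $\nu_{-i}$ and $\rho_{d,-i}$ by $b_t$ changes these sums by $o(N_\alpha)$. Profiles $y\notin A_{-i}$ never occur, and $b_t(y)\to0$ for them. Hence the forecasts are calibrated.

*Step 3: all players use the schemes.* Nobody breaks the rules, so Step 2 applies to every player, and the free periods have the law of the script's play.

Suppose that $E_\alpha$ has $F$ terms. Split each term as

$$\big(1[s_{-i}=y]-\sigma_{-i}(y)\big)+\big(\sigma_{-i}(y)-\nu_{-i}(y)\big).$$

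The players randomize independently, so the first parts are martingale differences, even though they are selected using $i$'s current action. By Azuma's inequality, their sum exceeds $F^{2/3}+r/2$ in absolute value with probability at most

$$2\exp\big(-F^{1/3}/2-r^2/(8F)\big).$$

These bounds are summable over $\alpha$ and $F$. The $l$th term occurs at script date at least $l$, so by (S2) the second parts sum to $O(F^{0.98})$, uniformly in $\alpha$.

Thus, almost surely, there is $K$ with $|E_\alpha|\le KN_\alpha^{0.98}+r/2+K$ for all $\alpha$ and all dates. So $r+N_\alpha$ is bounded whenever $\alpha$ is overdrawn. By Step 1, finitely many periods are dictated. Then $\sigma_t\to\nu^\infty$ by (S2), and $\nu^\infty$ is a Nash equilibrium by (S1) and Lemma 1. □

**Proof of Lemma 3.** We use two facts (van den Dries, 1998, Chapters 6 and 7). A semialgebraic correspondence with nonempty values has a semialgebraic selection. The domain of a semialgebraic map is a finite union of $C^1$ submanifolds on each of which the map is $C^1$. The domain is therefore a countable union of compact sets on each of which the map is Lipschitz.

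Take $u\in U$ and an equilibrium $\mu$ of $u$, with supports $\Sigma_i$ and best-response sets $B_i$. Players outside $I$ have unique best responses. So there are closed rational boxes $V\ni\mu$ and $W_i\ni u_i$, for $i\notin I$, such that these remain unique best responses for all mixed profiles in $V$ and all payoffs in $W_i$.

Consider the payoff profiles $v_I$ for which some mixed profile in $V$ has supports $(\Sigma_i)$ and has best-response sets $B_i$ for all $i\in I$. They form a semialgebraic set containing $u_I$. Select such a profile $f(v_I)$ semialgebraically, and cover the set by countably many compact subsets $Y$ on which $f$ is Lipschitz. Each $Y$ gives a conjecture, and one of these covers $u$. There are only countably many choices of $(\Sigma,B,V,W)$. □

**Lemma 5.** *Let $R$ be odd, and condition $R$ fair coins on the value of their majority. Outside an event of probability $O(R^{-1/16})$, every coin has conditional probability of heads, given the earlier coins, within $R^{-1/16}$ of $\frac12$.*

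**Proof.** Let $\pi_t$ be the probability of the prescribed majority given the first $t$ fair coins. Its next increment is $\pm\delta_t$, where $\delta_t\le(R-t)^{-1/2}$ by the bound on the largest binomial probability. Under the conditioning, the next coin has probabilities $\frac12(1\pm\delta_t/\pi_t)$.

By optional stopping, the conditional probability that $\pi_t$ ever falls below $R^{-1/16}$ is at most $2R^{-1/16}$. Put $a=\lceil R^{1/4}\rceil$. For $t\le R-a$ we have $\delta_t\le R^{-1/8}$. Except with probability $O(R^{-1/4})$, one side leads by more than $a$ at time $R-a$, and then all later $\delta_t$ vanish. □

**Proof of Lemma 4.** Suppose first that $\nu$ is concentrated on one action. The sender plays a fixed other action exactly once. He does so in a period chosen uniformly from the $4^\ell$ periods congruent to $w$ modulo $2^\ell$. Unless it is among the last $2^\ell$ of these, all conditional probabilities of deviating are at most $2^{-\ell}$. The exception has probability $2^{-\ell}$. Sequences of any other form are decoded arbitrarily.

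Now suppose that $\nu$ is mixed. Divide the first $8^\ell-\ell$ periods into consecutive pairs. A pair of different actions yields a coin, according to whether it is increasing or decreasing. Under independent draws from $\nu$, these coins are fair, independent, and independent of the unordered pairs.

Put $R=2^\ell-1$. The first $R$ coins define $H\in\{0,1\}^\ell$ as in Example 3. The majorities of the next $\ell$ groups of $R$ coins define $G\in\{0,1\}^\ell$. The decoded word is $H+G$ modulo 2. If fewer than $(\ell+1)R$ coins appear, the word is instead read from the last $\ell$ periods, with the first action of $B$ standing for 0 and the others for 1.

The sender draws $(\ell+1)R$ fair coins. If $H+G+w\ne0$, he turns over the coin with that index among the first $R$. He then draws unordered pairs from $\nu\times\nu$ and orders the unequal ones by his coins. Once the coins are used up, he draws independently from $\nu$. If they are not used up in time, he spells out $w$ in the last $\ell$ periods. By Chebyshev's inequality, this happens with probability $O(8^{-\ell})$.

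Decoding is always correct. Without the turn and the spelling, the procedure gives independent draws from $\nu$. This proves (ii).

After the turn, the coins are uniform on $\{H+G=w\}$, since each point of this set has $2^\ell$ preimages. So the first $R$ coins are fair. Given them, the groups are independent, each conditioned on its majority. Apply Lemma 5 to each group. Outside the stated event, the conditional probability of each ordered pair is $1+O(R^{-1/16})$ times its probability under $\nu\times\nu$. This proves (i). □

**Lemma 6.** *Let $s$ have law $P_u$ and be jointly distributed with independent draws $s^*$ from $\mu$. Put*

$$J(T)=\sum_{t\le T:\ s_t\ne s_t^*}\log(t+1).$$

*There is a constant $K$, depending only on the action sets, such that for all $T$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*

$$\Lambda_T\le K(1+J(T))+\log(1/\varepsilon).$$

**Proof.** Restrict both sequences to $T$ periods, and let $E$ be the set of places where they differ. Let $\pi(s^*\mid s)$ be the conditional law, and put

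$$\omega(s^*\mid s)=\tfrac12\prod_{t\in E}\frac1{|S|(t+1)^2}.$$

The sum of $\omega$ over $s^*$ is at most $\frac12\prod_t(1+(t+1)^{-2})<1$. So $\pi\ge\varepsilon\omega$ with probability at least $1-\varepsilon$. We also have

$$P_u(s)\,\pi(s^*\mid s)\le\prod_{t\le T}\mu(s_t^*),\qquad Q_\mu(s)\ge2^{-n}\prod_{t\le T}\mu(s_t^*)\prod_{t\in E}\frac1{|S|(t+1)^{2n}}.$$

Combining these three inequalities gives the claim. □

Deleted periods are handled as follows. For each fixed finite set $D$, insert fresh draws from $\mu$ into $s^*$ so that they occupy the places in $D$. The result is again a sequence of independent draws. There are countably many $D$, so almost sure consequences of Lemma 6 hold for all of them at once, and hence for the random set in a companion.

**Proof of Proposition 1.** We first verify (S1) for the script of Section 7.2.

On any path of permitted actions, the boxes $Z$ are nested and have a common point. That point is covered by some conjecture. The index of the current conjecture is thus nondecreasing and bounded, so it is eventually constant. Consider the final conjecture.

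If infinitely many stages were open, $Z$ would shrink to a point $v$ of the closed set $K$. For $i\notin I$, the action in $B_i$ is strictly optimal under $v_i$ throughout the compact set $f(Y)$. It remains so for all payoffs near $v_i$. The conjecture would therefore be certified at all late stages, a contradiction.

Hence all late stages are quiet. The boxes of the players in $I$ shrink to a point $v_I^\infty\in Y$, and the targets tend to $f(v_I^\infty)$. If the path is possible for $u_i$, then $u_i\in Z_i$ at every stage, because decoding is exact. For $i\in I$ this gives $u_i=v_i^\infty$, so every action in $B_i$ is optimal in the limit. For $i\notin I$, optimality follows from certification. This proves (S1).

Now let all players follow the script. The boxes and targets are then deterministic, and the limit is $\mu=f(u_I)$. The positive probabilities of $f$ are bounded below on $Y$. So the exceptional probabilities in Lemma 4 are summable over blocks, and almost surely only finitely many blocks are exceptional. Stage $k$ ends by date $O(8^\ell)$. Lemma 4(i) therefore gives an error of $O(t^{-1/48})$, which proves (S2). Part (i) now follows from Proposition 4.

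At a late stage $k$, the previous stage has supplied $4\ell$ digits of every payoff of the players in $I$. Since $f$ is Lipschitz, the target is within $O(16^{-\ell})$ of $\mu$. Independent draws from the target can thus be coupled with independent draws from $\mu$ so that they agree throughout the stage, except with probability $O(2^{-\ell})$.

Combine this with Lemma 4(ii), independently across players and blocks. Use fresh draws from $\mu$ for the finitely many early stages. We obtain independent draws $s^*$ from $\mu$ that almost surely differ from the script's play in at most $16n|A|$ places in every late stage.

A late stage $k$ begins after date $8^{2^{k-1}}$, so $O(\log\log T)$ stages begin by date $T$. Deleting the inserted periods gives (ii).

The logarithms of the dates in stage $k$ are $O(2^k)$. Summing over the stages begun by date $T$ gives $J(T)=O(\log T)$. Lemma 6 with $\varepsilon=T^{-2}$ and the Borel–Cantelli lemma bound $\Lambda_T$ above by $O(\log T)$. It is bounded below by (2). This proves (iii). □

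For the lower bounds it suffices to consider dates $T=2^k$. Indeed, $e^{-\Lambda_T}$ is a supermartingale under $P_u$. The maximal inequality and the Borel–Cantelli lemma give, almost surely for all large $k$,

$$\Lambda_T\ge\Lambda_{2^k}-2\log k\quad\text{for all }T\ge2^k.\tag{3}$$

We also use that, outside a closed null set of games, every equilibrium is regular (Harsanyi, 1973; van Damme, 1991, Chapters 2 and 3). A regular equilibrium extends to a locally unique $C^1$ branch of equilibria of nearby games, with constant supports. Countably many such branches cover all regular equilibria. With two players, a regular equilibrium has supports of equal size and no best responses outside them. Each mixture is then the unique solution, with sum 1, of the opponent's indifference equations.

**Proof of Proposition 2.** (i) Fix a branch on which some player $j$ uses two actions $a$ and $a'$. Fix a game $u$ in its domain, and add a bonus $\theta$ to $j$'s payoff whenever he plays $a$. Let $\theta$ range over a compact interval $\Theta$ that keeps the game in the domain. Write $P_\theta$ and $\mu(\theta)$ for the law of play and the equilibrium. By Fubini's theorem it suffices to prove the claim for almost every $\theta\in\Theta$. Below, $K$ denotes deterministic constants that may change from line to line.

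Put $d_t=\|\sigma_t-\mu(\theta)\|$. Let $Q_t^\theta$ be the period-$t$ distribution under $Q_{\mu(\theta)}$, and let

$$\phi_t=\sum_{z\in S}\sqrt{\sigma_t(z)Q_t^\theta(z)}\le\exp\big(-\|\sigma_t-Q_t^\theta\|^2/8\big).$$

The process $e^{-\Lambda_T/2}/\prod_{t\le T}\phi_t$ is a nonnegative martingale under $P_\theta$. Also $\|Q_t^\theta-\mu(\theta)\|\le Kt^{-2}$. Hence, almost surely,

$$\sum_{t\le T}d_t^2\le K\Lambda_T+O(1).\tag{4}$$

Player $j$'s indifference gives

$$\theta=u_j(a',\mu_{-j}(\theta))-u_j(a,\mu_{-j}(\theta)).$$

Let $\theta_t$ be the point of $\Theta$ nearest to $u_j(a',\sigma_{-j,t})-u_j(a,\sigma_{-j,t})$. Then $|\theta_t-\theta|\le Kd_t$. Because the process is uncoupled, $\theta_t$ is a function of $s^{t-1}$ that does not depend on $\theta$.

Let $P'$ be the law of play when $j$ uses $Q_{j,t}^{\theta_t}$ and the others keep their strategies. This law does not depend on $\theta$ either. Put $r_t(x)=Q_{j,t}^\theta(x)/Q_{j,t}^{\theta_t}(x)$. Then

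$$\frac{P_\theta(s^T)}{P'(s^T)}=e^{\Lambda_T}\prod_{t\le T}\frac{Q_{-j,t}^\theta(s_{-j,t})}{\sigma_{-j,t}(s_{-j,t})}\ \prod_{t\le T}r_t(s_{j,t}).$$

The first product is a nonnegative supermartingale, so it is bounded. The branch is Lipschitz on $\Theta$ with constant supports, so $|r_t(x)-1|\le Kd_t$. The conditional mean $\bar r_t$ of $r_t(s_{j,t})$ therefore satisfies

$$\bar r_t-1=\sum_x\big(\sigma_{j,t}(x)-Q_{j,t}^{\theta_t}(x)\big)\big(r_t(x)-1\big)\le K(d_t^2+t^{-2}).$$

Since $\prod_t r_t(s_{j,t})/\bar r_t$ is a nonnegative martingale, (4) yields

$$\log\frac{P_\theta(s^T)}{P'(s^T)}\le K\Lambda_T+O(1).\tag{5}$$

Let $\bar\theta_T$ be the average of $\theta_1,\dots,\theta_T$. Consider the event

$$F_T(\theta)=\big\{|\bar\theta_T-\theta|\le T^{-1/3},\ \ P_\theta(s^T)\le T^{1/4}P'(s^T)\big\}.$$

For each history, the first condition holds on a set of $\theta$ of length at most $2T^{-1/3}$. So

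$$\int_\Theta P_\theta(F_T(\theta))\,d\theta\le2T^{-1/12}.$$

This is summable over $T=2^k$. For almost every $\theta$, almost surely, one of the two conditions fails at every large such $T$.

If the first fails, the Cauchy–Schwarz inequality and (4) give $K\Lambda_T\ge T^{1/3}-O(1)$. If the second fails, (5) gives $K\Lambda_T\ge\frac14\log T-O(1)$. Together with (3), this proves (i).

(ii) By the remark after Lemma 6, we may assume that no periods are deleted. Apply Lemma 6 with $T=2^k$ and $\varepsilon=k^{-2}$. By (i) and the monotonicity of $J$, there is $c'>0$ such that almost surely $J(T)\ge c'\log T$ for all large $T$.

Let $t_1<t_2<\cdots$ be the dates of the alterations. For large $l$,

$$J(t_l)=J(t_{l+1}-1)\ge c'\log(t_{l+1}-1),$$

and so $J(t_{l+1})\le(1+2/c')J(t_l)$. Hence

$$c'\log T\le J(T)=O\big((1+2/c')^{e(T)}\big).$$

Taking logarithms proves (ii). □

**Proof of Proposition 3.** (i) For pure equilibria use (2). Otherwise fix supports $B_1,B_2$ of size $m\ge2$, and draw all payoffs independently from the standard normal law.

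Let $q(u_1)$ be the vector on $B_2$, with sum 1, that makes player 1 indifferent on $B_1$. Define $p(u_2)$ likewise. By rotation invariance, the line through $q(u_1)$ is uniformly distributed. So $q(u_1)$ has a multivariate Cauchy law, with bounded density in dimension $m-1$. In almost every game, any equilibrium with these supports is $\mu=(p(u_2),q(u_1))$.

Factor $P_u(s^T)=L_1L_2$ and $Q_\mu(s^T)=R_1R_2$ into the contributions of the two players. If $p$ or $q$ is not a probability vector, use the uniform distribution in the corresponding $R_i$. Let $\bar L_i$ be the average of $L_i$ over $u_i$.

Given $u_2$, the law of play is $\bar L_1L_2$. Since $R_1$ depends on payoffs only through $u_2$, we may apply (2) to this law and the law $R_1L_2$. It shows that $\bar L_1/R_1$ is almost surely bounded away from zero. The same holds for $\bar L_2/R_2$. Hence

$$\Lambda_T\ge\log(L_1/\bar L_1)+\log(L_2/\bar L_2)-O(1).\tag{6}$$

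Let $T=2^k$, $\delta=kT^{-1/2}$ and $\Gamma=\delta^{-(m-1)}k^{-2}$. Let $\hat q$ be the empirical distribution of player 2's actions. Averaging over payoffs,

$$\Pr\big(\|\hat q-q(u_1)\|\le\delta,\ L_1\le\Gamma\bar L_1\big)\le\Gamma\sum_{s^T}\bar L_1\bar L_2\,\Pr_{u_1}\big(\|\hat q-q(u_1)\|\le\delta\big)=O(k^{-2}).$$

The symmetric bound also holds. So almost surely, for large $k$, if both empirical distributions are within $\delta$ of the equilibrium mixtures, then (6) gives

$$\Lambda_T\ge2\log\Gamma-O(1)=(m-1)\log T-O(\log k).$$

By Hoeffding's inequality, the event that one of them is farther away has $Q_\mu$-probability $O(e^{-ck^2})$ for some $c>0$. Its intersection with $\{\Lambda_T\le m\log T\}$ has $P_u$-probability $O(2^{km}e^{-ck^2})$, which is summable. Now use (3).

(ii) By Proposition 4 it suffices to give a script. If some $|A_i|=1$, use the script of Section 7.2. Otherwise begin with finitely many periods of announcements, in which all of $A$ is permitted and the target is uniform.

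For each pair $B_1\subseteq A_1$, $B_2\subseteq A_2$ of equal size, player 1 announces whether there is a $q$ with support $B_2$ against which all of $B_1$ is optimal. Player 2 does likewise with $p$. If no pair is endorsed by both, continue with the script of Section 7.2. Otherwise take the first endorsed pair of least size $m$ as the permitted sets. Each player fixes his vector $q$ or $p$. If $m=1$, the pair is played forever.

If $m\ge2$, then in stage $k$ player 1 sends the $k$th binary digit of each of the first $m-1$ coordinates of $q$, and player 2 does the same for $p$. Each target mixture is obtained from the digits of earlier stages: complete the vector to sum 1, project it onto the simplex, and mix in the uniform distribution on $B_i$ with weight $2^{-k}$.

Each digit takes a block of $2\lceil4^k/k^2\rceil+1$ periods. The sender draws $2^k-1$ coins conditioned on their majority being that digit. He plays them through ordered pairs drawn from his target, as in Lemma 4, and draws independently from the target once they are used up. If too few unequal pairs appear, he spells out the digit in the last period.

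Decoding is exact and the targets converge for any digits, so (S1) holds. When both players follow the script, the stage-$k$ target is within $O(2^{-k})$ of $\mu=(p,q)$. By Lemma 5 and Chebyshev's inequality, almost surely only finitely many blocks are exceptional. In the others, the conditional laws are within $O(2^{-k/16})=O(t^{-1/32})$ of the target. So (S2) holds.

At a regular equilibrium the indifference equations are nonsingular. Each action in the support is therefore the unique best response to some nearby forecast, and so is usable. Thus in almost every game the script selects an equilibrium of least support size. If some $|A_i|=1$ in such a game, all equilibria are pure and strict, and play is eventually constant. In that case, and whenever $m=1$, $\Lambda_T$ is bounded.

Let $m\ge2$, and write $\nu_t$ for the target at script date $t$. A block in which the coins are used up has twice the probability that it has under independent draws from the target. For an initial part of a late block, the factor is at most 2. The trembles, the exceptional blocks and the inserted periods contribute $O(1)$ to the evidence. So if date $T$ falls in stage $k$,

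$$\Lambda_T\le2(m-1)k\log2+\sum_{t}\log\frac{\nu_t(s_t)}{\mu(s_t)}+O(1),$$

where the sum runs over the periods of the stages up to that date.

Reordering a player's actions within a pair does not affect this sum. Up to $O(1)$, it is therefore the same sum for independent draws from the targets. In stage $k$ the means and variances of its terms are $O(4^{-k})$, and there are $O(4^k/k^2)$ terms. The series thus converges almost surely.

Finally, $T\ge4^{k-1}/k^2$, so $2k\log2\le\log T+O(\log\log T)$. □
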